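# Principal Curves and Surfaces to Second Order: Saddle Points and Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Hastie (1984) proved that self consistent curves are exactly the critical points of the expected squared distance to the data. Duchamp and Stuetzle (1996) showed that regular ones in the plane are saddle points. We find the second order term of the distance function at every nonempty closed set in $\mathbb R^p$. The density is assumed continuous and $O(|x|^{-p-2-\kappa})$ for some $\kappa>0$, and the perturbation is a $C^1$ vector field with bounded derivative. The formula contains an integral over the ambiguity points, although they have probability zero.

We then determine which kinds of critical point occur. A connected principal set with more than one point and positive expected distance has infinitely many independent directions of descent. Compact connected $C^2$ principal hypersurfaces without boundary are always saddle points. In every dimension and every codimension greater than one, however, we construct a smooth density with a principal manifold that is a *strict local maximum* in the $C^2$ topology. For closed curves with no ambiguity point in the support of the density, such maxima exist if and only if $p$ is odd.

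# Chapter 1. Introduction

Take a distribution in the plane with two distinct principal variances, and rotate a line about its mean. The expected squared distance to the line is stationary twice. It has a minimum at the first principal component and a maximum at the second. We need a second derivative to tell the two apart.

The main theorem of Hastie (1984, Theorem 4.3) extends the first derivative calculation from lines to curves. It leaves open whether a given principal curve is a minimum, a maximum or a saddle point. Here we carry the expansion one order further, for curves, surfaces and arbitrary closed sets. The density is continuous and satisfies the tail bound (3.1) throughout.

The material is arranged as follows.

- Chapter 2 recalls what is known to first and second order.
- Chapter 3 gives the definitions and the published results that we use.
- Chapter 4 proves the expansion and deduces that principal sets are not minima, apart from two necessary exceptions. It then shows that compact $C^2$ principal hypersurfaces are saddle points. So are closed $C^2$ principal curves when $p$ is even and the density vanishes at the ambiguity points.
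- Chapter 5 constructs strict local maxima. They show that the restrictions on codimension, parity and ambiguity cannot be dropped.
- Chapter 6 compares the results with earlier work.

# Chapter 2. Background and motivation

When a curve is perturbed, three things affect its distance from an observation.

- The old point of projection moves with the curve.
- The projection slides along the curve.
- The projection may jump to a distant part of the curve.

Only the first effect is visible to first order, and it leads to self consistency. Duchamp and Stuetzle (1996) computed the second for smooth plane curves, under a regularity condition that excludes the third. Pollard (1982) computed the third for finite sets, where there is no sliding.

In general both are present. A perturbation of size $\epsilon$ makes a fraction of order $\epsilon$ of the observations jump, and each of them gains an amount of order $\epsilon$. For an arbitrary closed set the ambiguity points can be dense in an open region, so the two effects cannot be separated by cutting space into smooth pieces. We treat them together through the Hessian of a single convex function.

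# Chapter 3. Principal sets and the distance function

## 3.1. Definitions.

Let $X$ have a continuous density $h$ on $\mathbb R^p$ with
$$h(x)\le C(1+|x|)^{-p-2-\kappa}\quad\text{for some }\kappa>0. \tag{3.1}$$
Let $K$ be a nonempty closed set, and let $\Pi(x)$ be the set of points of $K$ nearest to $x$. Fix a Borel selection $\pi(x)\in\Pi(x)$, and put
$$Y=\pi(X),\qquad R=X-Y,\qquad D^2(K)=\mathbf E\,d(X,K)^2 .$$
We call $x$ an *ambiguity point* if $\Pi(x)$ has more than one element. Let $A$ be the set of points with exactly two nearest points, which we write as $y_+(x)$ and $y_-(x)$. Their order will not matter.

**Definition**

The set $K$ is *principal* if $\mathbf E(R\mid Y)=0$.

A *perturbation* is a $C^1$ map $V:\mathbb R^p\to\mathbb R^p$ with bounded derivative. It moves $K$ to
$$K_\epsilon=\{y+\epsilon V(y):y\in K\}.$$
If $K$ is the image of a $C^1$ embedding $f$ of a compact interval, every $C^1$ function $g$ on the interval has the form $V\circ f$. The variations $f+\epsilon g$ used by Hastie are therefore included.

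By a *compact manifold* we mean a compact connected embedded submanifold of positive dimension without boundary.

## 3.2. The convex function behind the projection.

The function
$$\varphi(x)=\tfrac12\big(|x|^2-d(x,K)^2\big)=\max_{y\in K}\big(x\cdot y-\tfrac12|y|^2\big)$$
is convex. Its subdifferential $\partial\varphi(x)$ is the convex hull of $\Pi(x)$, so $\pi=\nabla\varphi$ almost everywhere. Its distributional Hessian $H$ is a Radon measure with positive semidefinite matrix values. We put $m=\operatorname{tr}H$, and write $M(x)$ for the density of the absolutely continuous part of $H$.

We use the following results, in which $\mathcal H^k$ is Hausdorff measure.

- **(T1)** The set where $\dim\partial\varphi\ge k$ has $\sigma$-finite $\mathcal H^{p-k}$ measure (Alberti and Ambrosio 1999, Theorem 2.2).
- **(T2)** For almost every $x$, $\varphi(x+w)=\varphi(x)+w\cdot\pi(x)+\frac12w^TM(x)w+o(|w|^2)$. This is Alexandrov's theorem (Evans and Gariepy 1992, Section 6.4).
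- **(T3)** The derivative of a function $v$ of locally bounded variation is the sum of an absolutely continuous part, a jump part and a Cantor part. The density of the first is the approximate derivative of $v$. The second is $(v_+-v_-)\nu^T\mathcal H^{p-1}$ on the jump set, where $v_\pm$ are the one-sided approximate limits and $\nu$ is the normal (Ambrosio, Fusco and Pallara 2000, Sections 3.7–3.9).
- **(T4)** If $v$ is a viscosity solution of $\partial_tv+\frac12|\nabla v|^2=0$, then for all but countably many $t$ the derivative of $\nabla v(t,\cdot)$ has no Cantor part (Bianchini, De Lellis and Robyr 2011, Theorem 1.1).

Convergence of measures is always vague, that is, against continuous functions of compact support.

# Chapter 4. Second order theory for principal sets

## 4.1. The expansion of the distance function.

**Theorem 4.1**

Let $h$ be continuous and satisfy (3.1). For every nonempty closed $K\subset\mathbb R^p$ and every perturbation $V$,
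$$D^2(K_\epsilon)=D^2(K)-2\epsilon\,\mathbf E\,[R\cdot V(Y)]+\epsilon^2Q(V)+o(\epsilon^2), \tag{4.1}$$
where, with $a=DV(Y)^TR-V(Y)$,
$$Q(V)=\mathbf E|V(Y)|^2-\mathbf E\,[a^TM(X)a]-\int_A\frac{\big[(x-y_+)\cdot V(y_+)-(x-y_-)\cdot V(y_-)\big]^2}{|y_+-y_-|}\,h\,d\mathcal H^{p-1}. \tag{4.2}$$
All three terms are finite.

**Note:**

- The linear term vanishes for all $V$ exactly when $K$ is principal. This is Hastie's equivalence.
- The three terms of $Q$ are the three effects listed in Chapter 2.
- For a closed unit speed $C^2$ curve $f$, differentiating $(x-f(s))\cdot f'(s)=0$ gives $M=f'f'^T/(1-R\cdot f'')$. If $u=V\circ f$ is normal to the curve, the middle expectation is $\mathbf E[(R\cdot u')^2/(1-R\cdot f'')]$.

**Proof of theorem 4.1.**

Replacing $V$ by $-V$ if necessary, we take $\epsilon>0$. For $y\in K$ define
$$G(x,y)=\tfrac12\big(|x-y|^2-d(x,K)^2\big)\ge0 .$$
Put $\psi_\epsilon(x,y)=(x-y)\cdot V(y)-\frac\epsilon2|V(y)|^2$. Then
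$$|x-y-\epsilon V(y)|^2=d(x,K)^2+2G(x,y)-2\epsilon\psi_\epsilon(x,y).$$
Minimizing over $y$ gives the exact identity
$$d(x,K_\epsilon)^2=|x-\pi(x)-\epsilon V(\pi(x))|^2-2b_\epsilon(x), \tag{4.3}$$
where
$$b_\epsilon(x)=\max_{y\in K}\big\{\epsilon[\psi_\epsilon(x,y)-\psi_\epsilon(x,\pi(x))]-G(x,y)\big\}\ge0 .$$
The first term of (4.3) has expectation $D^2(K)-2\epsilon\mathbf E[R\cdot V(Y)]+\epsilon^2\mathbf E|V(Y)|^2$. It remains to find the limit of $2\epsilon^{-2}\int b_\epsilon h$.

We compare $b_\epsilon$ with two simpler nonnegative functions:
$$\beta(x,w)=\max_{y\in K}\{w\cdot(y-\pi(x))-G(x,y)\}=\varphi(x+w)-\varphi(x)-w\cdot\pi(x),$$
$$\gamma(x,t)=\max_{y\in K}\{t|y-\pi(x)|-G(x,y)\}=\max_{|w|\le t}\beta(x,w).$$

For small $\epsilon$ the map $\epsilon V$ has Lipschitz constant at most $1/2$. The maximum defining $b_\epsilon(x)$ is then attained, and every maximizer satisfies $|y|\le C(1+|x|)$, as does $\pi(x)$. Let $r\ge1$ and $|x|\le r$. On the ball $|y|\le Cr$, the function $\psi_\epsilon(x,\cdot)$ has Lipschitz constant at most $C'r$. Hence
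$$b_\epsilon(x)\le\gamma(x,C'r\epsilon)\qquad(|x|\le r). \tag{4.4}$$

Lemma 4.1.2(c) below now gives $\epsilon^{-2}\int_{|x|\le r}b_\epsilon\le Cr^{p+2}$, uniformly in small $\epsilon$. Summing over dyadic shells and using (3.1), we obtain
$$\epsilon^{-2}\int_{|x|>r}b_\epsilon h\le Cr^{-\kappa}. \tag{4.5}$$

Lemma 4.1.3 shows that $2\epsilon^{-2}b_\epsilon\,dx$ converges to a measure $\sigma$. Since $h$ is continuous, (4.5) implies
$$2\epsilon^{-2}\int b_\epsilon h\to\int h\,d\sigma<\infty .$$
By the formula for $\sigma$ in that lemma, this limit is the sum of the two terms subtracted in (4.2). ∎

Three lemmas remain to be proved. They hold for every nonempty closed set.

**Lemma 4.1.1**
$$H=M\,dx+\frac{(y_+-y_-)(y_+-y_-)^T}{|y_+-y_-|}\,\mathcal H^{p-1}|_A .$$

**Proof**

By the Hopf–Lax formula, $d(x,K)^2/(2t)$ is a viscosity solution of the equation in (T4) for $t>0$. Its gradient is $(x-\pi(x))/t$, so $H=D\pi$ has no Cantor part.

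We identify the jump part. As $x'\to x$, every cluster value of $\pi(x')$ lies in $\Pi(x)$. Thus $\pi$ is continuous wherever the nearest point is unique. Three points on a sphere are not collinear, so by (T1) the points with three or more nearest points form an $\mathcal H^{p-1}$ null set.

Finally let $x\in A$ and $\nu=(y_+-y_-)/|y_+-y_-|$. Monotonicity of $\partial\varphi$ gives $(\pi(x')-y_+)\cdot(x'-x)\ge0$. This excludes the cluster value $y_-$ when $x'$ approaches $x$ in a cone $(x'-x)\cdot\nu\ge\eta|x'-x|$ with $\eta>0$. The opposite side is symmetric. So $x$ is a jump point with limits $y_\pm$ and normal $\nu$, and (T3) applies. ∎

**Lemma 4.1.2**

(a) For fixed $w$, $2\epsilon^{-2}\beta(x,\epsilon w)\,dx\to w^THw$.

(b) For fixed $c>0$, the measures $2\epsilon^{-2}\gamma(x,c\epsilon)\,dx$ are locally bounded, and each of their limit points is at most $2pc^2m$.

(c) For $r\ge1$ and $0\le t\le r$, we have $\int_{|x|\le r}\gamma(x,t)\,dx\le Ct^2r^p$. Also $m\{|x|\le r\}\le Cr^p$.

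**Proof**

For $\chi\in C_c^\infty$,
$$\int\chi(x)\beta(x,\epsilon w)\,dx=\int\varphi(x)\big[\chi(x-\epsilon w)-\chi(x)+\epsilon w\cdot\nabla\chi(x)\big]dx .$$
Taylor's formula gives (a) in the sense of distributions. The measures are nonnegative, so the convergence is also vague.

The function $\beta(x,\cdot)$ is convex and nonnegative, and the ball of radius $t$ lies in the convex hull of the points $\pm se_i$ with $s=t\sqrt p$. Therefore
$$\gamma(x,t)\le\sum_i[\beta(x,se_i)+\beta(x,-se_i)]=\sum_i[\varphi(x+se_i)+\varphi(x-se_i)-2\varphi(x)].$$
With (a), this proves (b).

For a convex function of one variable, the integral over $[-r,r]$ of the second difference with step $s$ is at most $s^2$ times the increase of the derivative over $[-r-s,r+s]$. Along coordinate lines through the cube $[-r,r]^p$ that increase is at most $Cr$, because $|\pi(x)|\le C(1+|x|)$. Fubini's theorem gives the first bound in (c). The second follows from the first and (a). ∎

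**Lemma 4.1.3**

Where the nearest point is unique, put $a(x)=DV(\pi(x))^T(x-\pi(x))-V(\pi(x))$. On $A$, put
$$a(x)=[\psi_0(x,y_+)-\psi_0(x,y_-)]\,\frac{y_+-y_-}{|y_+-y_-|^2}.$$
Then $2\epsilon^{-2}b_\epsilon\,dx$ converges to
$$\sigma=a^THa=a^TMa\,dx+\frac{[\psi_0(x,y_+)-\psi_0(x,y_-)]^2}{|y_+-y_-|}\,\mathcal H^{p-1}|_A .$$

**Proof**

The second equality is lemma 4.1.1. By (4.4) and lemma 4.1.2(b), the measures are locally bounded, and any limit point $\sigma^*$ is absolutely continuous with respect to $m$. Write $\sigma^*=\theta m$ and $H=Nm$, where $N\ge0$ and $\operatorname{tr}N=1$. We must show that $\theta=a^TNa$ almost everywhere for $m$.

Let $E$ be either the set where the nearest point is unique, or one of the sets $\{x\in A:|y_+-y_-|>1/n\}$. These countably many sets carry $m$, so we may work on one of them. The restriction of $a$ to $E$ is continuous. In the second case this is because two nearest points more than $1/n$ apart cannot converge to the same point.

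Fix $x_0\in E$ and $0<\eta<1/2$. Put $w=a(x_0)$ and
$$e(x,y,z)=\psi_\epsilon(x,y)-\psi_\epsilon(x,z)-w\cdot(y-z).$$
Surround each point of $\Pi(x_0)$ by a small closed ball, and $x_0$ by a small open set $U$. For $x\in U$ and all small $\epsilon$ we can arrange the following.

- If there is one ball, then $|e|\le\eta|y-z|$ for $y,z$ in it. This holds because $\nabla_y\psi_0(x_0,\pi(x_0))=w$.
- If there are two balls, they are disjoint and have diameter less than $1/n$. For $y,z$ in different balls, $|e|\le\eta|y-z|$, because $e(x_0,y_+,y_-)=0$ when $\epsilon=0$. For $y,z$ in the same ball, $|e|\le L|y-z|$ for some constant $L$.
- The balls contain $\Pi(x)$ and all maximizers in $b_\epsilon(x)$ and $\beta(x,\epsilon w/(1+\eta))$. Indeed these points stay bounded and satisfy $G(x,y)\le C\epsilon$, so they cluster only in $\Pi(x_0)$ as $(x,\epsilon)\to(x_0,0)$.
- On $U\cap E$ we have $|a-w|\le\eta$.

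Let $r_\epsilon(x)$ be the maximum of $\epsilon|e(x,y,\pi(x))|-\eta G(x,y)$ over the points $y\in K$ in the balls. Evaluating at the respective maximizers gives
$$(1+\eta)\,\beta\Big(x,\frac{\epsilon w}{1+\eta}\Big)-r_\epsilon(x)\le b_\epsilon(x)\le(1-\eta)\,\beta\Big(x,\frac{\epsilon w}{1-\eta}\Big)+r_\epsilon(x). \tag{4.6}$$

With one ball, $r_\epsilon(x)\le\eta\gamma(x,\epsilon)$.

With two balls, let $K^+$ and $K^-$ be their intersections with $K$. Let $\gamma^\pm$ and $m^\pm$ be the objects $\gamma$ and $m$ for these closed sets. If $\pi(x)\in K^+$, then $\pi(x)$ is also a nearest point of $K^+$, and the functions $G(x,\cdot)$ for $K$ and $K^+$ agree on $K^+$. The same holds for $K^-$. Nearest points are almost everywhere unique, so for almost every $x\in U$,
$$r_\epsilon(x)\le\eta\gamma(x,\epsilon)+\eta\gamma^+(x,\epsilon L/\eta)+\eta\gamma^-(x,\epsilon L/\eta).$$

Multiply (4.6) by $2\epsilon^{-2}$ and apply lemma 4.1.2. As measures on $U$,
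$$|\sigma^*-w^THw|\le2\eta(|w|^2+p)\,m+2pL^2\eta^{-1}(m^++m^-), \tag{4.7}$$
where the last term is present only with two balls.

That last term gives no mass to $U\cap E$. A point of $U\cap E$ has one nearest point in each ball, so it has a unique nearest point in each of $K^+$ and $K^-$. The set $U\cap E\subset A$ is also Lebesgue null. Lemma 4.1.1 for $K^\pm$ then gives $m^\pm(U\cap E)=0$.

It follows from (4.7) that $|\theta-a^TNa|\le C_p\eta(1+|a|^2)$ almost everywhere on $U\cap E$ for $m$, where $C_p$ depends only on $p$. Countably many such sets $U$ cover $E$, so the bound holds almost everywhere on $E$. Now let $\eta\to0$ along a sequence. ∎

## 4.2. Directions of descent.

A set that contains the support of $h$ is a minimum of $D^2$. An optimal set of $k$ means is also a minimum under our perturbations. The next theorem shows that descent is always possible unless almost every observation behaves as in one of these two examples.

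**Theorem 4.2**

Let $h$ be as in theorem 4.1, and let $K$ be a closed principal set. Suppose that, with positive probability, $X\notin K$ and $Y$ is not an isolated point of $K$. Then $Q$ is negative definite on an infinite dimensional space of $C_c^\infty$ perturbations.

In particular this holds if $K$ is connected, has more than one point, and $D^2(K)>0$.

**Proof**

Let $K'$ be the set of non-isolated points of $K$.

We first show that $Y$ has no atom in $K'$. Suppose $\mathbf P(Y=y)>0$. The cell $\{x:y\in\Pi(x)\}$ is closed and convex. It carries the law of $X$ given $Y=y$, which is absolutely continuous and has mean $y$. So $y$ is interior to the cell, since otherwise a supporting hyperplane would carry that law. The cell contains no other point of $K$, and hence $y$ is isolated.

Next we show that $M(X)\ne0$ almost surely on $\{Y\in K'\}$. Fix a dense sequence in $K$. On this event let $Z_n$ be its first member with $0<|Z_n-Y|<1/n$. We have
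$$G(X,Z_n)=\tfrac12|Z_n-Y|^2-R\cdot(Z_n-Y).$$
By self consistency, the nonnegative variable $G(X,Z_n)/|Z_n-Y|^2$ has conditional mean $1/2$ given $Y$. By Fatou's lemma, almost surely there is a finite $c>0$ with $G(X,Z_n)\le c|Z_n-Y|^2$ for infinitely many $n$. For these $n$, put $w_n=2c(Z_n-Y)$. Then $w_n\to0$ and
$$\beta(X,w_n)\ge w_n\cdot(Z_n-Y)-G(X,Z_n)\ge|w_n|^2/(4c).$$
By (T2), $M(X)\ne0$.

Lemma 4.1.2(c) and (3.1) give $\mathbf E[(1+|R|^2)\operatorname{tr}M(X)]<\infty$. The measure
$$\lambda(B)=\mathbf E\big[|R|^2\operatorname{tr}M(X);\,Y\in B\cap K'\big]$$
is therefore finite, nonzero and without atoms. Choose $\chi_1,\chi_2,\ldots\in C_c^\infty$ with disjoint supports and $\int\chi_n^2\,d\lambda>0$.

Let $Q_0$ consist of the first two terms of (4.2), so that $Q\le Q_0$. For fixed $n$, consider the $2p^2$ fields
$$V(y)=\chi_n(y)\cos(ky_i+\alpha)\,e_j,\qquad 1\le i,j\le p,\quad\alpha\in\{0,\pi/2\}.$$
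For each of them, $a=-k\chi_n(Y)\sin(kY_i+\alpha)R_je_i+O(1+|R|)$, uniformly in $k$. Summing over the fields gives
$$\sum Q_0(V)=-k^2\,\mathbf E\big[\chi_n(Y)^2|R|^2\operatorname{tr}M(X)\big]+O(k).$$
For large $k$, one of them, say $V_n$, has $Q_0(V_n)<0$. Because the supports are disjoint, every nonzero finite combination satisfies
$$Q\Big(\sum c_nV_n\Big)\le\sum c_n^2Q_0(V_n)<0.\qquad∎$$

## 4.3. Directions of ascent.

We call a principal set a *saddle point* if $Q$ takes both signs. A normal field on a manifold is *parallel* if its derivative in every tangent direction is tangent.

**Theorem 4.3**

Let $h$ be as in theorem 4.1, and let $K$ be a principal compact $C^2$ manifold. Then $K$ is a saddle point in each of the following cases.

(a) $K$ has dimension $p-1$.

(b) $K$ is a closed curve, $p$ is even, and $h$ vanishes at every ambiguity point.

**Proof**

Since $K$ is Lebesgue null, theorem 4.2 gives negative values of $Q$.

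Suppose that $V$ restricts to a parallel unit normal field on $K$. For every tangent vector $e$ at $Y$,
$$a\cdot e=R\cdot DV(Y)e-V(Y)\cdot e=0 .$$
By (T3), the symmetric matrix $M(X)$ is almost surely the approximate derivative of a map into $K$. Its range is therefore tangent to $K$, and the middle term of (4.2) vanishes. Any $C^1$ field on $K$ extends to a perturbation. So it is enough to find a parallel unit normal field for which the last term also vanishes, since then $Q(V)=1$.

In case (a), $K$ bounds a region by the Jordan–Brouwer theorem. Take the outward unit normal, which is parallel. Both $(x-y_+)\cdot V(y_+)$ and $(x-y_-)\cdot V(y_-)$ equal the signed distance from $x$ to $K$, so the integrand is zero.

In case (b), transport normal vectors once around the unit speed curve $f$ by solving $u'=-(u\cdot f'')f'$. The result is an orientation preserving isometry of the normal space. That space has odd dimension $p-1$, so the isometry fixes a unit vector. This vector generates a parallel field on the closed curve. The last term vanishes because $h=0$ on $A$. ∎

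# Chapter 5. Examples: principal manifolds that are maxima

For a normal field $u$ on a smooth compact manifold $K$, write $K+u=\{y+u(y):y\in K\}$. Every manifold sufficiently close to $K$ in the $C^2$ topology has this form with $\|u\|_{C^2}$ small.

**Theorem 5.1**

Let $q\ge1$ and $p\ge q+2$. There are a compact $C^\infty$ manifold $K\subset\mathbb R^p$ of dimension $q$, a density $h\in C_c^\infty$ that is positive on $K$, and a constant $c>0$, such that $K$ is principal and
$$D^2(K+u)\le D^2(K)-c\int_K|u|^2 \tag{5.1}$$
for every normal field $u$ with sufficiently small $C^2$ norm. If $p-q$ is even, the support of $h$ contains no ambiguity point.

We begin with curves. Mass placed near the centres of curvature makes the sliding term large unless $u$ is nearly parallel. For odd $p$ we choose a curve with no nonzero parallel field. For even $p$ one such field must survive, and we control it by placing mass near an ambiguity point.

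**Lemma 5.1.1**

For each $p\ge3$ there is an embedded closed $C^1$ curve $f_0$ in $\mathbb R^p$, made of finitely many quarter circles of radius 1, with these properties.

(i) Let $y$ lie on a quarter circle with centre $z$. Let $t$ be orthogonal to its plane with $|t|\le1/8$, and let $1/2\le\rho<1$. Then $y$ is the only point of the curve nearest to $y+\rho(z-y)+t$.

(ii) If $p$ is odd, the only parallel normal field is zero.

(iii) If $p$ is even, some point $x_0$ has exactly two nearest points $y_\pm$. They are the midpoints of two quarter circles, and $x_0$ lies in the plane of each at distance $\sqrt2$ from its centre. Moreover
$$J(u)=(x_0-y_+)\cdot u(y_+)-(x_0-y_-)\cdot u(y_-)$$
is nonzero for every nonzero parallel normal field $u$.

**Proof**

We first draw a closed path in $\mathbb Z^p$. Let $\ell$ be whichever of $p-1$ and $p$ is even. Put $d_j=e_{j+1}$ for $j\le p-1$, and $d_p=-e_2$.

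For $j=1,\ldots,\ell$, the $j$th *axis edge* joins $je_1$ and $(j+1)e_1$. We traverse it forwards if $j$ is odd and backwards if $j$ is even. Each axis edge then starts at an odd multiple of $e_1$ and ends at an even multiple.

Join the end of edge $j$ to the start of edge $j+1$, with indices modulo $\ell$, by the steps
$$d_j,\ e,\ (d_j,\ e,\ -d_j,\ e)\text{ repeated as needed},\ -d_j .$$
Here $e=\pm e_1$ points towards the target. This is possible because the distance to be covered is odd. The connecting paths lie in different half planes. So the closed path uses no edge twice, and it turns through a right angle at every vertex.

Dilate the path by 2. Replace each corner by the quarter circle tangent to its two edges at their midpoints. This arc is part of the circle inscribed in a square face of the lattice. Different corners give disjoint open arcs, and no edge midpoint is visited twice. The result is an embedded $C^1$ curve $f_0$.

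(i) Use coordinates in which $z=0$ and the face is $[-1,1]^2\times\{0\}$. Let $v$ be orthogonal to this face, with $|v|\le1/4$. We claim that every point $y'$ of every inscribed circle satisfies
$$|y'-v|^2\ge1+|v|^2=|y-v|^2 .$$
This is clear for faces in the same plane. It also holds if $|y'|\ge\sqrt2$, since $(\sqrt2-\frac14)^2>\frac{17}{16}$. Every remaining face is perpendicular to the given one and shares an edge with it. Up to symmetry its circle is $y'=e_1+\sin\alpha\,e_2+(1-\cos\alpha)e_k$ with $k\ge3$, and then
$$|y'-v|^2=1+|v|^2+2(1-\cos\alpha)(1-v_k).$$
This proves the claim. Hence $y$ is a nearest point to $z+v$, and it is the only nearest point to every other point of the segment from $y$ to $z+v$. Take $v=t/\rho$.

(ii) Call the part of $f_0$ between the midpoints of axis edges $j$ and $j+1$ its $j$th piece. It lies in the plane of $e_1$ and $d_j$, and its tangent is reversed from one end to the other. Parallel transport along it therefore sends $d_j$ to $-d_j$ and fixes the vectors orthogonal to that plane. For odd $p$, transport around the whole curve is $-I$.

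(iii) For even $p$, transport around the curve fixes only the multiples of $e_2$. The corresponding unit field $u_0$ is the normal within the plane along piece 1. Along piece 2, which lies in the plane of $e_1$ and $e_3$, it equals $-e_2$.

Let $x_0$ be the vertex at which axis edges 1 and 2 both end. Exactly two corners occur there, one in piece 1 and one in piece 2. The midpoints of their arcs are at distance $\sqrt2-1$ from $x_0$, and all other arcs are at distance at least 1. Thus $|J(u_0)|=\sqrt2-1$. ∎

**Proof of theorem 5.1.**

Steps 1 to 5 treat $q=1$. For odd $p$ we put $J=0$. We write $\nabla u$ for the normal component of $u'$, and $\|u\|_1^2=\int(|u|^2+|u'|^2)\,ds$. The constants $C$ and $c$ are independent of the small parameters $\delta$ and $\omega$ introduced below.

*Step 1: smoothing the curve.* Mollify $f_0$ within distance $\omega$ of each junction of two quarter circles, using a cutoff at the same scale. Since $f_0'$ is Lipschitz, the resulting smooth curves have uniformly bounded curvature, and they converge to $f_0$ in $C^1$ as $\omega\to0$. Let $f$ be such a curve, with unit speed and length $\Lambda$.

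For $R$ normal at $s$ we have
$$|R\cdot(f(s')-f(s))|\le C|R|\,|f(s')-f(s)|^2 .$$
For nearby parameters this follows from the curvature bound. For the others it follows because $f_0$ is embedded. So there is an $r_0>0$, independent of $\omega$, such that $r_0|f''|\le1/2$ and $f(s)$ is the only nearest point to $f(s)+R$ whenever $|R|\le r_0$.

We also have, for every $C^1$ normal field,
$$\|u\|_\infty\le C\Big(\int|\nabla u|\,ds+|J(u)|\Big). \tag{5.2}$$
To see this, place $s=0$ at the middle of a quarter circle, and let $P_s$ be parallel transport from there. Then $|u(s)-P_su(0)|\le\int|\nabla u|$ for $0\le s\le\Lambda$. For $f_0$, the linear map
$$v\mapsto\big(v-P_\Lambda v,\ J(s\mapsto P_sv)\big)$$
is injective by the lemma. Smoothing changes this map by $O(\omega)$, because the altered arcs have total curvature $O(\omega)$. So $|u(0)|$ is bounded by the right side of (5.2), and (5.2) follows.

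*Step 2: the density.* We construct $h=h_0+h_1+h_2$ without normalizing it, since a constant factor does not affect the conclusion.

Fix a small $\delta>0$. Let $\zeta$ be a smooth function on $f_0$ with values in $[0,1]$, which vanishes near the junctions and equals 1 outside a set of length $\delta$. Let $h_1$ be the density of
$$f(s)+\rho f''(s)+t,$$
where the three variables are distributed as follows.

- The parameter $s$ has the measure $\zeta(s)\,ds$.
- The scalar $\rho$ is independent of $s$ and has a smooth probability density supported in $[1-2\delta,1-\delta]$.
- Given $s$ and $\rho$, the vector $t$ has a fixed smooth radial probability density on the orthogonal complement of the plane of the arc, supported in $|t|\le1/8$.

We choose $\omega$ after $\delta$, so small that the smoothing takes place where $\zeta=0$. By (i) and compactness, for small $\omega$ every point of the support of $h_1$ still has the corresponding $f(s)$ as its only nearest point.

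For odd $p$ put $h_2=0$. For even $p$ put $h_2(x)=\delta^{-p}\chi((x-x_0)/\delta)$, where $\chi$ is a fixed smooth probability density, positive exactly on the open unit ball. Near $x_0$, the nearest points $y_\pm(x)$ on the two arcs are smooth functions of $x$. Put
$$g(x)=|x-y_+(x)|^2-|x-y_-(x)|^2 .$$
The projection is $y_+(x)$ where $g<0$ and $y_-(x)$ where $g>0$. At $x_0$ we have $g=0$ and $\nabla g\cdot(x_0-y_\pm)=\pm|y_+-y_-|^2$. So the hypersurface $g=0$ is transverse to the normal spaces of both arcs.

Let $\mu_0(s)$ and $\mu_1(s)$ be the mass and the first moment of $R$, per unit arc length, that $h_1+h_2$ projects to $f(s)$. They are smooth, by the transversality just noted, and $|\mu_1|\le2\mu_0$. Put $k=1+8\mu_0/r_0$, and let $h_0$ be the density of
$$f(s)-\mu_1(s)/k(s)+\xi .$$
Here $s$ has the measure $k(s)\,ds$. The normal vector $\xi$ has a fixed smooth radial probability density, positive exactly on $|\xi|<r_0/2$. Since $|\mu_1/k|\le r_0/4$, these points project to $f(s)$, and $h_0$ is positive on the curve.

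The first moments cancel at each $s$, so the curve is principal for $h$. On the supports of $h_0$ and $h_1$, the map $(s,R)\mapsto f(s)+R$ is injective and has Jacobian $1-R\cdot f''>0$. Hence $h\in C_c^\infty$. Its total mass is at most $C$. For odd $p$ its support contains no ambiguity point.

*Step 3: the gain from sliding.* For $x=f(s)+R$ in the support of $h_0+h_1$, put $\tau=R\cdot u'(s)/(1-R\cdot f''(s))$. Since $R$ and $u(s)$ are normal, Taylor's formula gives
$$|x-(f+u)(s+\tau)|^2=|R-u(s)|^2-\frac{(R\cdot\nabla u(s))^2}{1-R\cdot f''(s)}+O\big(\|u\|_{C^2}(|u(s)|^2+|u'(s)|^2)\big).$$
The constant in this error term may depend on $\delta$ and $\omega$.

Under both $h_0$ and $h_1$, the conditional second moment of $R\cdot v$ given $s$ is at least $c|v|^2$ for every normal $v$. The denominator is at most 2 under $h_0$ and at most $2\delta$ under $h_1$. So the integral of the subtracted term is at least
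$$T=c\int(1+\zeta/\delta)\,|\nabla u|^2\,ds .$$
The Cauchy–Schwarz inequality and the identity $u'=\nabla u-(u\cdot f'')f'$ give
$$\Big(\int|\nabla u|\,ds\Big)^2\le C\delta T,\qquad\|u\|_1^2\le C(\|u\|_\infty^2+T). \tag{5.3}$$

*Step 4: the gain from jumping.* Let $K$ be the image of $f$, and put
$$B=\int\big(|x-\pi(x)-u(\pi(x))|^2-d(x,K+u)^2\big)\,h_2(x)\,dx .$$
The integrand is nonnegative. We claim that, if $\|u\|_\infty\le\delta^2$,
$$J(u)^2\le C\delta\,(B+\|u\|_1^2). \tag{5.4}$$

Only even $p$ needs a proof. On the support of $h_2$, define $j(x)$ by
$$|x-y_+-u(y_+)|^2-|x-y_--u(y_-)|^2=g(x)-j(x),\qquad y_\pm=y_\pm(x).$$
The points $y_\pm(x)$ are within $C\delta$ of $y_\pm(x_0)$, and $|u(s)-u(s')|\le|s-s'|^{1/2}\|u\|_1$. Expanding the squares therefore gives
$$|j(x)-2J(u)|\le C_1\delta^{1/2}\|u\|_1 .$$

If $|J(u)|\le C_1\delta^{1/2}\|u\|_1$, then (5.4) holds. Otherwise $j$ has the sign of $J(u)$, and $|j|\ge|J(u)|$, throughout the support of $h_2$. Wherever $g$ lies strictly between 0 and $J(u)/2$, switching to the other arc then lowers the squared distance by at least $|J(u)|/2$. That slab has $h_2$ mass at least $c|J(u)|/\delta$, because $\nabla g(x_0)\ne0$ and $|J(u)|\le\delta^2$. Thus $B\ge cJ(u)^2/\delta$, which proves the claim.

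*Step 5: the choice of $\delta$.* By self consistency and the bound on the total mass,
$$\int|x-\pi(x)-u(\pi(x))|^2\,h(x)\,dx\le D^2(K)+C_2\|u\|_\infty^2 .$$
Steps 3 and 4 therefore give
$$D^2(K+u)-D^2(K)\le C_2\|u\|_\infty^2-T-B+O(\|u\|_{C^2}\|u\|_1^2). \tag{5.5}$$
On the other hand, (5.2), (5.3) and (5.4) give
$$\|u\|_\infty^2\le C\delta\,(T+B+\|u\|_\infty^2).$$
Fix $\delta$ so small that this implies $C_2\|u\|_\infty^2\le(T+B)/2$, and then fix $\omega$. By (5.3), $\|u\|_1^2\le C(T+B)$. Hence the right side of (5.5) is at most $-c\|u\|_1^2$ once $\|u\|_{C^2}$ is small. This proves the theorem for $q=1$.

*Step 6: higher dimensions.* Let $q\ge2$ and $n=p-q+1\ge3$. Take the curve $\Gamma\subset\mathbb R^n$ just constructed, and a random vector $Z$ with its density. Translate both into the half space $z_1>0$. For a unit vector $\theta\in\mathbb R^q$, define the linear isometry
$$\iota_\theta(z)=(z_1\theta,z_2,\ldots,z_n)\in\mathbb R^p .$$
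Put $K=\bigcup_\theta\iota_\theta(\Gamma)$ and $X=\iota_\Theta(Z)$, where $\Theta$ is uniform on the sphere and independent of $Z$. Then $K$ is a compact smooth manifold of dimension $q$. The density of $X$ is smooth, compactly supported and positive on $K$.

We have
$$|\iota_\theta z-\iota_{\theta'}y|^2=|z-y|^2+z_1y_1|\theta-\theta'|^2 .$$
So for $z_1>0$ the nearest points to $\iota_\theta z$ are the images under $\iota_\theta$ of the nearest points to $z$. It follows that $K$ is principal and $D^2(K)=D^2(\Gamma)$. If $p-q$ is even, then $n$ is odd and the support contains no ambiguity point.

The normal space of $K$ at $\iota_\theta y$ is the image under $\iota_\theta$ of the normal space of $\Gamma$ at $y$. A normal field $u$ on $K$ therefore determines normal fields $u_\theta$ on $\Gamma$, and $K+u$ contains $\iota_\theta(\Gamma+u_\theta)$. For small $u$,
$$D^2(K+u)\le\mathbf E\,D^2(\Gamma+u_\Theta)\le D^2(K)-c\,\mathbf E\int_\Gamma|u_\Theta|^2 .$$
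Since $y_1$ is bounded on $\Gamma$, this gives (5.1). ∎

**Corollary**

Consider all continuous densities satisfying (3.1), and let $1\le q<p$.

- Every principal compact $C^2$ manifold of dimension $q$ in $\mathbb R^p$ is a saddle point if and only if $q=p-1$.
- Every closed $C^2$ principal curve in $\mathbb R^p$ with no ambiguity point in the support of its density is a saddle point if and only if $p$ is even.

**Proof**

Theorem 4.3 gives sufficiency. For necessity take the examples of theorem 5.1. There $Q(V)\le0$ for all smooth $V$, because $K_\epsilon$ is a small normal graph. Since $h$ has compact support, (4.2) and lemma 4.1.1 show that $Q$ is continuous under local $C^1$ convergence. So $Q\le0$ for every perturbation. ∎

# Chapter 6. Discussion and conclusions

## 6.1. Related work.

**First variations.** The equivalence of self consistency and criticality is due to Hastie (1984) and Hastie and Stuetzle (1989). Buttazzo, Mainini and Stepanov (2009) studied first variations of the average distance at compact sets. Kobayashi, Hayase and Kim (2024), O'Brien, Kobayashi and Kim (2025) and O'Brien (2026) treat general compactly supported measures and other losses. We claim no novelty for the linear term of (4.1).

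**Second variations.** The closest work is Duchamp and Stuetzle (1996), who obtained the first two terms of (4.2) for regular plane curves. The idea of descending by rapid oscillation, used in theorem 4.2, comes from their analysis. For finite $K$ we have $M=0$, and (4.2) is the $k$ means Hessian of Pollard (1982). O'Brien, Kobayashi and Kim (2025, Remark 2.10) suggest that a second variation for squared loss can be derived under an extra hypothesis; the remark gives no formula. Theorem 4.1 requires no regularity of $K$ at all. The absence of a fourth term in (4.2) rests on the theorem of Bianchini, De Lellis and Robyr.

**Constrained curves.** Delattre and Fischer (2020) proved that optimal curves under an active length constraint are not self consistent. Their proof conditions on the projection to cancel a linear term, a device that we also use in theorem 4.2.

**Saddle points.** The planar result has led to a common description of principal curves as saddle points in any dimension; see Gerber and Whitaker (2013) and Meng and Perez (2026). Theorem 4.2 confirms the part of that description which says that they are not minima. Theorem 5.1 shows that directions of ascent need not exist, already for a smooth curve in $\mathbb R^3$ with unambiguous projection. The normal coordinates and transverse moments used in its proof appear, for general $p$, in Beinert, Bërdëllima, Gräf and Steidl (2021).

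## 6.2. Conclusions.

For continuous densities satisfying (3.1), we have shown the following.

- The distance function has an explicit second order expansion at every nonempty closed set, bounded or not.
- A principal set has infinitely many independent directions of descent, unless almost every observation lies in the set or projects to an isolated point of it.
- Compact $C^2$ principal manifolds must be saddle points in codimension one. In every higher codimension they can be strict local maxima in the $C^2$ topology.
- Ambiguity points can decide the type of a critical point. For even $p\ge4$, a closed $C^2$ principal curve can be a maximum, but only if the density is positive at some of them.

The densities in Chapter 5 are specially constructed, and we make no claim about how often maxima occur. We also leave open whether maxima without ambiguity exist for every dimension $q\ge2$ and every odd codimension $p-q\ge3$.
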